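# Two Clocks for Projected LSA: Exact Approximation Factors Below the Quadratic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear fixed-point equation in dimension $D$ that is observed through $n\ll D$ noisy samples and solved approximately in a low-dimensional subspace. The squared error of the usual projected solution can exceed the best approximation error by a factor $\alpha_1$. Mou, Pananjady and Wainwright proved that no estimator avoids this factor when $D\gg n^2$, and left open how the optimal factor changes as $D$ decreases to $n$. We determine this transition. For a $\gamma$-contraction and $n^{1+1/k}\ll D\ll n^{1+1/(k-1)}$, the minimax factor converges to
$$\alpha_k=\frac{1}{1-\gamma^{2k-2}(1-1/\alpha_1)}.$$
It converges to $1$ when $n\ll D=n^{1+o(1)}$. The upper bound is attained by TC-LSA, a single-pass method that mixes the projected update with a small share of the unprojected one, an idea taken from personalized federated learning. The analysis splits the error into a fast consensus part and a slow disagreement part. For policy evaluation from independent transitions, the optimal worst-case factor is exactly $1/(1-\gamma^{2k})$.

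## 1 Introduction

Many estimation problems reduce to a linear equation $v=Lv+b$ whose coefficients can only be sampled. Policy evaluation in reinforcement learning is the standard example. When the dimension $D$ exceeds the number $n$ of samples, the equation cannot be solved accurately. The usual remedy is to run linear stochastic approximation (LSA) inside a small subspace, as temporal difference (TD) learning with linear features does (Tsitsiklis & Van Roy, 1997).

This remedy has a price, because the projected iteration does not converge to the projection of the solution. Its limiting squared error is the best approximation error multiplied by an *approximation factor*, which can reach $1/(1-\gamma^2)$ when $\|L\|\le\gamma$. Mou et al. (2023) gave a sharp instance-dependent form $\alpha_1$ of this factor. They also proved that every estimator pays it when $D\gg n^2$.

Below this threshold, the picture is incomplete. For $D=n^q$ with $1<q<2$, their upper bound remains $\alpha_1$, while their lower bound loses a $q$-dependent constant. They ask whether the resulting phase transition is sharp, and what the optimal factor is when $\log D/\log n\to1$. We know of no later work that answers either question.

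We answer both, starting from the PF-LSA algorithm of Labbi et al. (2026). In PF-LSA, each agent adds a small share of its own update to the average update of all agents. Once the agents' parameters are stacked, averaging is an orthogonal projection, so the rule makes sense for any subspace. It creates two clocks: the component inside the subspace (the *consensus*) moves quickly, and the orthogonal component (the *disagreement*) moves slowly. Labbi et al. run both to convergence, which is impossible with $n\ll D$ samples. We show that a few ticks of the slow clock remain useful. They produce a disagreement vector dominated by noise, but the consensus reads only a few linear functionals of this vector, and those are accurate.

Our contributions are the following.

- We introduce TC-LSA and prove a non-asymptotic oracle inequality with factor $\alpha_k$ and a remainder of order $(1+D/n)^{k-1}/n$. Whenever $\alpha_1>1$, this improves on the factor of projected LSA as soon as $D=o(n^2)$.
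- We prove a lower bound with the same constant, for every projected matrix and all positive noise levels.
- We deduce the phase diagram. The optimal factor is a staircase in $q$, with a step at each $q=1+1/k$, and it equals $1$ in the nearly linear regime.
- For policy evaluation with a known stationary distribution, we obtain matching upper and lower bounds with factor $1/(1-\gamma^{2k})$.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents the algorithm and the main results, which Section 5 specializes to TD learning. Section 6 lists what remains open.

## 2 Related Work

**Projected Equations and TD Learning.** Worst-case approximation factors go back to Tsitsiklis & Van Roy (1997; 1999), and bounds depending on the projected matrix to Yu & Bertsekas (2010). The closest work is Mou et al. (2023), whose minimax problem we adopt. Our lower bounds follow their strategy of hiding a random structure in coordinates that are rarely sampled twice. Amortila et al. (2023) study optimal factors for off-policy evaluation, where the obstacles are distribution shift and state aliasing. In contrast, we determine how the optimal factor depends on the sample size relative to the dimension.

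**Mixed Updates and Two-Level Methods.** From Labbi et al. (2026) we take the mixing rule, the consensus/disagreement decomposition, and the plan of feeding a coarse bound on the disagreement into a finer consensus recursion. Similar couplings appear in online multitask learning (Cavallanti et al., 2010). Alternating coarse solves with full iterations is classical when the coefficients are known (Bertsekas & Castañon, 1989). We also use iterate averaging (Polyak & Juditsky, 1992) and a periodically frozen target (Mnih et al., 2015). Our addition is a weighting of the consensus iterates that is exactly minimax optimal, in a regime where the disagreement cannot be learned.

**Estimation with Fewer Samples than Dimensions.** Products of $k$ independent noisy factors can estimate a scalar functional from about $D^{1-1/k}$ samples. This principle underlies higher-order influence functions (Robins et al., 2008) and the estimation of learnability (Kong & Valiant, 2018). It explains where our thresholds lie. The value of the risk between thresholds requires a separate extremal construction, which we obtain from orthogonal dilations (Halmos, 1950; Egerváry, 1954).

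## 3 Background on Projected Linear Stochastic Approximation

The goal is to estimate the solution $v^\star\in\mathbb R^D$ of
$$v^\star=Lv^\star+b. \tag{1}$$

**A1.** *The operator norm satisfies $\|L\|\le\gamma$, where $0<\gamma<1$.*

Let $\phi_1,\dots,\phi_D$ be an orthonormal basis and $\mathbb S=\operatorname{span}(\phi_1,\dots,\phi_d)$. Write $\Pi$ for the orthogonal projection onto $\mathbb S$, and $\Pi_\perp=I-\Pi$. The *projected matrix* is $M=\Pi L|_{\mathbb S}$, and the *approximation error* is $\mathcal A=\|\Pi_\perp v^\star\|^2$. For $k\ge1$, define
$$\alpha_1=1+\big\|(I-M)^{-1}(\gamma^2I-MM^\top)^{1/2}\big\|^2,\qquad \alpha_k=\frac1{1-\gamma^{2k-2}(1-1/\alpha_1)}. \tag{2}$$
The number $\alpha_1$ is the factor of Mou et al. (2023). The identity
$$\gamma^2(I-M)(I-M)^\top-(1-\gamma^2)(\gamma^2I-MM^\top)=(M-\gamma^2I)(M-\gamma^2I)^\top$$
shows that $\alpha_1\le1/(1-\gamma^2)$. Hence $\alpha_k\le1/(1-\gamma^{2k})$, with equality at $M=\gamma^2I$.

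We observe i.i.d. pairs $(L_t,b_t)_{t=1}^n$ with mean $(L,b)$, and write $\varepsilon_t(u)=(L_t-L)u+b_t-b$. Our upper bounds need only the following condition.

**A2.** *For all $u\in\mathbb R^D$ and all integers $i\ge0$,*
$$\mathbb E\|\Pi L^i\varepsilon_t(u)\|^2\le d\sigma^2(1+\|u\|^2),\qquad \mathbb E\|\varepsilon_t(u)\|^2\le D\sigma^2(1+\|u\|^2).$$

Our lower bound holds under the stronger noise condition of Mou et al. (2023).

**A3.** *For all unit vectors $z,u$, we have $\mathbb E\langle z,(L_t-L)u\rangle^2\le\sigma_L^2$ and $\mathbb E\langle z,b_t-b\rangle^2\le\sigma_b^2$.*

Summing over coordinates shows that A1 and A3 imply A2 with $\sigma^2=2\max(\sigma_L^2,\sigma_b^2)$.

Fix $d$, $\gamma$, a matrix $M$ with $\|M\|\le\gamma$, a vector $h\in\mathbb S$, and $\delta,\sigma_L,\sigma_b>0$. The *minimax approximation factor* is
$$\mathfrak F(n,D)=\frac1{\delta^2}\,\inf_{\hat v}\,\sup\,\mathbb E\|\hat v-v^\star\|^2. \tag{3}$$
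The infimum is over all estimators with values in $\mathbb R^D$. The supremum is over all instances that satisfy A1 and A3, have projected matrix $M$, and have $\Pi b=h$ and $\mathcal A\le\delta^2$. All limits are taken as $n\to\infty$ with $D=D_n$.

## 4 The TC-LSA Algorithm

Given a stochastic residual $g_t$, TC-LSA applies the mixing rule of Labbi et al. (2026), with $\Pi$ in place of the average over agents:
$$\theta_{t+1}=\theta_t+\eta\beta\,g_t+\eta(1-\beta)\,\Pi g_t. \tag{4}$$
The consensus $\Pi\theta_t$ moves with step $\eta$, and the disagreement $\Pi_\perp\theta_t$ with step $\eta\beta$.

We split the sample into $k$ epochs of length $m$ and set $\eta\beta m=1$, so that each epoch is one tick of the slow clock. Within an epoch, residuals are evaluated at a frozen copy of the disagreement. This limits how many times the high-dimensional noise is multiplied by itself. The output combines the epochs with the weights
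$$\lambda_j=(\alpha_k-1)(\gamma^{-2j-2}-\gamma^{-2j})\quad(0\le j\le k-2),\qquad\lambda_{k-1}=\alpha_k/\alpha_1. \tag{5}$$

> **Algorithm 1. TC-LSA: Two-Clock Linear Stochastic Approximation**
>
> **Input:** $1\le k\le n$ and $\eta>0$. Set $m=\lfloor n/k\rfloor$, $\beta=1/(\eta m)$ and $\theta_0=0$.
>
> **For** $j=0,\dots,k-1$:
> 1. Freeze the disagreement $y_j=\Pi_\perp\theta_{jm}$.
> 2. For $t=jm,\dots,(j+1)m-1$, set $u_t=\Pi\theta_t+y_j$ and $g_t=b_{t+1}+L_{t+1}u_t-u_t$, and apply (4).
> 3. Record the average consensus $x_j=\frac1m\sum_{t=jm}^{(j+1)m-1}\Pi\theta_t$.
>
> **Return** $\hat v=\sum_{j=0}^{k-1}\lambda_jx_j$.

For $k=1$, this is averaged projected LSA. We first study the noiseless dynamics, then control the noise, and finally prove optimality.

### 4.1 The Two-Clock Limit Improves on the Projected Solution

Without noise, and with an infinitely fast consensus clock, an epoch solves the consensus equation exactly and updates the disagreement once. Starting from $\bar y_0=0$, this gives
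$$\bar x_j=\Pi\big(b+L(\bar x_j+\bar y_j)\big),\qquad\bar y_{j+1}=\Pi_\perp\big(b+L(\bar x_j+\bar y_j)\big). \tag{6}$$
The first equation has a unique solution because $I-M$ is invertible. The point $\bar x_0$ is the usual projected solution.

**Theorem 4.1.** *Assume A1. The weights (5) are nonnegative and sum to one, and*
$$\Big\|\sum_{j=0}^{k-1}\lambda_j\bar x_j-v^\star\Big\|^2\le\alpha_k\,\mathcal A.$$

*Proof.* Define the consensus error $e_j=\bar x_j-\Pi v^\star$ and the disagreement error $\Delta_j=\bar y_j-\Pi_\perp v^\star$, so that $\|\Delta_0\|^2=\mathcal A$. Subtracting (1) from (6) gives $L(e_j+\Delta_j)=e_j+\Delta_{j+1}$. By A1 and Pythagoras' identity,
$$\|\Delta_{j+1}\|^2+(1-\gamma^2)\|e_j\|^2\le\gamma^2\|\Delta_j\|^2. \tag{7}$$
Projecting the same relation onto $\mathbb S$ gives $e_j=(I-M)^{-1}U\Delta_j$, where $U=\Pi L\Pi_\perp$. Since $MM^\top+UU^\top=\Pi LL^\top\Pi\preceq\gamma^2I$ on $\mathbb S$, we get
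$$\|e_j\|^2\le(\alpha_1-1)\|\Delta_j\|^2. \tag{8}$$
Multiplying (7) by $\gamma^{-2j-2}$ and summing over $j\le k-2$ yields
$$\sum_{j=0}^{k-2}(\gamma^{-2j-2}-\gamma^{-2j})\|e_j\|^2+\gamma^{-2k+2}\|\Delta_{k-1}\|^2\le\mathcal A. \tag{9}$$
By (2), we have $(\alpha_k-1)\gamma^{-2k+2}=\alpha_k-\alpha_k/\alpha_1=\lambda_{k-1}(\alpha_1-1)$. Therefore
$$\sum_j\lambda_j=(\alpha_k-1)(\gamma^{-2k+2}-1)+\alpha_k/\alpha_1=1,$$
and the weights are nonnegative because $\alpha_k\ge1$. Multiplying (9) by $\alpha_k-1$ and applying (8) to its last term gives $\sum_j\lambda_j\|e_j\|^2\le(\alpha_k-1)\mathcal A$. The squared error in the statement equals $\|\sum_j\lambda_je_j\|^2+\mathcal A$, so Jensen's inequality concludes. ∎

Inequality (7) is the core of the method. A large consensus error in one epoch forces the disagreement error to drop, so the consensus cannot be at its worst in every epoch.

The proof uses the definition of $\alpha_1$ only through (8), so any upper bound on $\alpha_1$ may replace it. The choice $1/(1-\gamma^2)$ requires no knowledge of $M$ and gives the factor $1/(1-\gamma^{2k})$.

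### 4.2 Non-Asymptotic Error Bounds

In this subsection, $C$ denotes constants that depend only on $(k,\gamma,d,\sigma)$. The proofs are in Appendix A.

**Coarse Bound.** We start with an estimate that allows the iterates to grow from one epoch to the next.

**Lemma 4.2.** *Assume A1 and A2, and let $\eta\le\eta_0:=\min\{1,(1-\gamma)/(2d\sigma^2)\}$. For $0\le j\le k-1$,*
$$R_j:=1+\|b\|^2+\mathbb E\|y_j\|^2+\max_{jm\le t\le(j+1)m}\mathbb E\|\Pi\theta_t\|^2\le C(1+\|b\|^2)(1+D/n)^j.$$

For $j\ge1$ and $D\gg n$, this bound diverges, so it does not show that $y_j$ estimates anything. Its role is to control the variance of the residuals.

**Refined Bound.** Inserting Lemma 4.2 into the consensus recursion gains a factor $1/n$, with no further factor $D$.

**Theorem 4.3 (Oracle inequality).** *Assume A1 and A2, and let $m^{-1/2}\le\eta\le\eta_0$. The output of TC-LSA satisfies*
$$\mathbb E^{1/2}\|\hat v-v^\star\|^2\le\sqrt{\alpha_k\,\mathcal A}+C(1+\|b\|)\sqrt{\frac{(1+D/n)^{k-1}}n}.$$

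Each additional epoch multiplies $1-1/\alpha_k$ by $\gamma^2$, and multiplies the squared remainder by a factor of order $1+D/n$. We can therefore afford $k$ epochs as long as $D^{k-1}=o(n^k)$. The step $\eta=m^{-1/2}$ is admissible for all large $n$.

### 4.3 Optimality and the Phase Diagram

The next result, proved in Appendix B, shows that no estimator does better.

**Theorem 4.4 (Lower bound).** *If $n^{k+1}/D^k\to0$, then $\liminf\mathfrak F(n,D)\ge\alpha_k$. If $n/D\to0$, then $\liminf\mathfrak F(n,D)\ge1$.*

Instances in (3) satisfy $\|\Pi v^\star\|\le(\|h\|+\delta)/(1-\gamma)$, so $\|b\|\le2\|v^\star\|$ is uniformly bounded. Theorem 4.3 thus gives
$$D^{k-1}/n^k\to0\quad\Longrightarrow\quad\limsup\mathfrak F(n,D)\le\alpha_k. \tag{10}$$

**Polynomial Regime.** Combining (10) with Theorem 4.4 gives our main result.

**Corollary 4.5 (Exact factor).** *If $n^{k+1}/D^k\to0$ and $D^{k-1}/n^k\to0$, then $\mathfrak F(n,D)\to\alpha_k$. In particular, if $D=n^{q+o(1)}$ with $q>1$ and $1/(q-1)\notin\mathbb N$, then*
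$$\lim\mathfrak F(n,D)=\alpha_{\lceil1/(q-1)\rceil}.$$

When $\alpha_1>1$, the sequence $(\alpha_k)$ is strictly decreasing. There are then infinitely many transitions, each sharp in the exponent $q$. Their locations and heights do not depend on the noise levels. The table evaluates the formula at $M=\gamma^2I$.

| $q$ | $(2,\infty)$ | $(\frac32,2)$ | $(\frac43,\frac32)$ | $(\frac54,\frac43)$ |
|---|---|---|---|---|
| Optimal factor | $\frac1{1-\gamma^2}$ | $\frac1{1-\gamma^4}$ | $\frac1{1-\gamma^6}$ | $\frac1{1-\gamma^8}$ |
| Value at $\gamma=0.9$ | 5.26 | 2.91 | 2.13 | 1.76 |

**Nearly Linear Regime.** If $D\le n^{1+o(1)}$, then (10) applies for every $k$, and $\alpha_k\to1$ as $k\to\infty$. Together with Theorem 4.4, this gives the following.

**Corollary 4.6.** *If $D\le n^{1+o(1)}$, then $\limsup\mathfrak F(n,D)\le1$. If in addition $D/n\to\infty$, then $\mathfrak F(n,D)\to1$.*

The best approximation in $\mathbb S$ can thus be recovered with a vanishing number of samples per dimension. Contractivity is essential here: for $\gamma\ge1$ there is no transition at all (Proposition B.3).

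## 5 Application to TD Learning

**Background on TD Learning.** Consider a Markov chain on $D$ states with kernel $P$, stationary distribution $\mu$, and rewards $|r|\le1$. The value function solves (1) in $L^2(\mu)$, with $L=\gamma P$ and $b=r$. All norms in this section are those of $L^2(\mu)$.

**TD1.** *We observe i.i.d. triples $(s,r(s),s')$ with $s\sim\mu$ and $s'\sim P(s,\cdot)$. The distribution $\mu$ is known, and $\min_s\mu(s)\ge c/D$.*

**TD2.** *The subspace $\mathbb S$ has an orthonormal basis $\varphi_1,\dots,\varphi_d$ with $\max_i\|\varphi_i\|_\infty\le K$.*

For the $t$-th triple, set
$$b_t=\frac{r(s)}{\mu(s)}\mathbf 1_s,\qquad L_tu=u+\frac{\gamma u(s')-u(s)}{\mu(s)}\mathbf 1_s.$$
The residual is then a tabular TD(0) update, and its projection is a linear TD(0) update. Rule (4) mixes the two.

**Claim 5.1.** *Under TD1 and TD2, assumptions A1 and A2 hold with $\sigma^2=5\max(K^2,1/c)$.*

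**Application of TC-LSA to TD Learning.** We apply Theorem 4.3 with $1/(1-\gamma^2)$ in place of $\alpha_1$.

**Corollary 5.2.** *Assume TD1 and TD2 with $(\gamma,d,c,K)$ fixed. If $n/D^{1-1/k}\to\infty$, then TC-LSA with $\eta=m^{-1/2}$ satisfies, uniformly over instances,*
$$\mathbb E\|\hat v-v^\star\|^2\le\frac{\mathcal A}{1-\gamma^{2k}}+o(1).$$

This is the factor of $k$-step TD, obtained without observing any trajectory. Theorem 4.4 does not show that it is optimal here, since the operators in its proof need not be Markov kernels. A separate construction does.

**Theorem 5.3.** *Suppose that $n/D^{1-1/(k+1)}\to0$, and let $\epsilon>0$. For all large $n$, there is a single feature, satisfying TD2 with $K=2/(1-\gamma)$, with the following property. For every estimator, some instance with uniform $\mu$ and $\mathcal A\ge1/2$ has*
$$\mathbb E\|\hat v-v^\star\|^2\ge\Big(\frac1{1-\gamma^{2k}}-\epsilon\Big)\mathcal A.$$

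The optimal worst-case factor is therefore $1/(1-\gamma^{2k})$ throughout the range $D^{1-1/k}\ll n\ll D^{1-1/(k+1)}$. As $\gamma\to1$, it is $k$ times smaller than the factor of linear TD(0). Claim 5.1 and Theorem 5.3 are proved in Appendix C.

## 6 Conclusion and Perspectives

We determined the minimax approximation factor of projected LSA between the linear and quadratic regimes. It follows an explicit staircase, and each step corresponds to one more tick of the slow clock in a mixed update.

Several questions remain. In the critical windows $D\asymp n^{1+1/k}$, our results only place the factor between $\alpha_{k+1}$ and $\alpha_k$. We did not optimize the constant in Theorem 4.3, which grows rapidly with $k$. Finally, the TD upper bound uses the stationary distribution, and we do not know the optimal factor when that distribution is unknown.

## References

- P. Amortila, N. Jiang and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.
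- D. P. Bertsekas and D. A. Castañon. Adaptive aggregation methods for infinite horizon dynamic programming. *IEEE Trans. Automat. Control*, 34(6), 1989.
- G. Cavallanti, N. Cesa-Bianchi and C. Gentile. Linear algorithms for online multitask classification. *JMLR*, 11, 2010.
- E. Egerváry. On the contractive linear transformations of $n$-dimensional vector space. *Acta Sci. Math. (Szeged)*, 15, 1954.
- P. R. Halmos. Normal dilations and extensions of operators. *Summa Brasil. Math.*, 2, 1950.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- S. Labbi, P. Mangold and E. Moulines. Best of both worlds in federated LSA: Speedup when possible, personalization always. arXiv:2610.11555, 2026.
- V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 518, 2015.
- W. Mou, A. Pananjady and M. J. Wainwright. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Math. Oper. Res.*, 48(4), 2023. Preprint arXiv:2012.05299.
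- B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30(4), 1992.
- J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.
- J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42(5), 1997.
- J. N. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Trans. Automat. Control*, 44(10), 1999.
- H. Yu and D. P. Bertsekas. Error bounds for approximations from projected linear equations. *Math. Oper. Res.*, 35(2), 2010.

## A Consensus/Disagreement Analysis of TC-LSA

Write $a=1-\gamma$, $z_t=\Pi\theta_t$, and $\bar\varepsilon_j=\frac1m\sum_{t=jm}^{(j+1)m-1}\varepsilon_{t+1}(u_t)$. Let $\mathcal F_t$ be generated by the first $t$ observations. By (4), one step changes the consensus by $\eta\Pi g_t$ and the disagreement by $\Pi_\perp g_t/m$. Summing over epoch $j$ gives
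$$x_j=\Pi\big(b+L(x_j+y_j)\big)+\rho_j,\qquad\rho_j:=\Pi\bar\varepsilon_j-\beta(z_{(j+1)m}-z_{jm}), \tag{11}$$
$$y_{j+1}=\Pi_\perp\big(b+L(x_j+y_j)+\bar\varepsilon_j\big). \tag{12}$$
The terms $\varepsilon_{t+1}(u_t)$ are martingale differences. Hence A2 implies, for all $i\ge0$,
$$\mathbb E\|\bar\varepsilon_j\|^2\le\frac{D\sigma^2R_j}m,\qquad\mathbb E\|\Pi L^i\bar\varepsilon_j\|^2\le\frac{d\sigma^2R_j}m. \tag{13}$$
We use $m\ge n/(2k)$ throughout.

**Proof of Lemma 4.2.**

*Bounding the consensus.* During epoch $j$,
$$z_{t+1}=\big((1-\eta)I+\eta M\big)z_t+\eta\Pi(b+Ly_j)+\eta\Pi\varepsilon_{t+1}(u_t).$$
Given $\mathcal F_t$, the mean of $z_{t+1}$ has norm at most $(1-\eta a)\|z_t\|+\eta(\|b\|+\|y_j\|)$. By convexity, its squared norm is at most
$$(1-\eta a)\|z_t\|^2+\frac\eta a(\|b\|+\|y_j\|)^2.$$
The conditional variance is at most $\eta^2d\sigma^2(1+\|z_t\|^2+\|y_j\|^2)$, and $\eta d\sigma^2\le a/2$. Therefore
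$$\mathbb E\|z_{t+1}\|^2\le\Big(1-\frac{\eta a}2\Big)\mathbb E\|z_t\|^2+\frac{3\eta}a\big(1+\|b\|^2+\mathbb E\|y_j\|^2\big).$$
Unrolling this recursion gives
$$\max_{jm\le t\le(j+1)m}\mathbb E\|z_t\|^2\le\mathbb E\|z_{jm}\|^2+\frac6{a^2}\big(1+\|b\|^2+\mathbb E\|y_j\|^2\big). \tag{14}$$
In particular, $R_0\le C(1+\|b\|^2)$.

*Bounding the disagreement.* By (12), (13) and Jensen's inequality for $x_j$,
$$\mathbb E\|y_{j+1}\|^2\le3\big(\|b\|^2+\mathbb E\|x_j+y_j\|^2+\mathbb E\|\bar\varepsilon_j\|^2\big)\le3(1+\sigma^2D/m)R_j.$$
Since $\mathbb E\|z_{(j+1)m}\|^2\le R_j$, inequality (14) for epoch $j+1$ gives $R_{j+1}\le C(1+D/n)R_j$. The lemma follows by induction. ∎

**Proof of Theorem 4.3.** For a random vector $Z$, write $|Z|=\mathbb E^{1/2}\|Z\|^2$. Set
$$\nu=(1+\|b\|)\sqrt{(1+D/n)^{k-1}/n}.$$
Let $X_j=x_j-\bar x_j$ and $Y_j=y_j-\bar y_j$. Subtracting (6) from (11) and (12) gives
$$(I-M)X_j=\Pi LY_j+\rho_j,\qquad Y_{j+1}=\Pi_\perp(LY_j+LX_j+\bar\varepsilon_j),\qquad Y_0=0.$$
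Eliminating $Y_j$, we obtain
$$(I-M)X_j=\underbrace{\rho_j}_{\mathbf{(A)}}+\sum_{i<j}\underbrace{\Pi(L\Pi_\perp)^{j-i}\bar\varepsilon_i}_{\mathbf{(B)}}+\sum_{i<j}\Pi(L\Pi_\perp)^{j-i}LX_i. \tag{15}$$

*Bounding (A).* The condition $\eta\ge m^{-1/2}$ gives $\beta\le m^{-1/2}$. By (13) and Lemma 4.2,
$$|\rho_j|\le(\sigma\sqrt d+2)\sqrt{R_j/m}\le C\nu.$$

*Bounding (B).* Expand each $\Pi_\perp=I-\Pi$, and split each resulting product at its rightmost $\Pi$. This writes $\Pi(L\Pi_\perp)^{j-i}$ as a sum of $2^{j-i}$ operators $G\,\Pi L^l$, with $G$ deterministic, $\|G\|\le1$ and $l\ge0$. By (13) and Lemma 4.2, each term (B) has $|\cdot|$-norm at most $2^k\sigma\sqrt{dR_i/m}\le C\nu$.

Since $\|(I-M)^{-1}\|\le1/a$, equation (15) now gives $a|X_j|\le C\nu+\sum_{i<j}|X_i|$. By induction, $|X_j|\le C\nu$ for all $j<k$. Finally, $\hat v=\sum_j\lambda_j\bar x_j+\sum_j\lambda_jX_j$, so Theorem 4.1 and Minkowski's inequality conclude. ∎

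## B Proof of the Lower Bound

We first build a small system whose right-hand side is invisible from $\mathbb S$ for $k-1$ steps, both forward and backward. We then hide this system in $\mathbb R^D$.

**Lemma B.1 (Extremal system).** *There are a Euclidean space $\mathbb H\supset\mathbb S$ of dimension $4kd$, an orthogonal map $V$ on $\mathbb H$, and a unit vector $v_\circ$ such that $L_\circ=\gamma V$ and $b_\circ=v_\circ-L_\circ v_\circ$ satisfy*
$$\Pi L_\circ|_{\mathbb S}=M,\qquad\|\Pi_\perp v_\circ\|^2=1/\alpha_k,\qquad\Pi V^jb_\circ=0\quad\text{for }|j|\le k-1. \tag{16}$$

*Proof.* Identify $\mathbb S$ with the first summand of $\mathbb S\oplus\mathbb S$, and let $\Gamma=\gamma^2I-MM^\top$. By Lemma D.1 with $p=1$, the matrix
$$V_0=\frac1\gamma\begin{pmatrix}M&\Gamma^{1/2}\\(\gamma^2I-M^\top M)^{1/2}&-M^\top\end{pmatrix}$$
is orthogonal. Choose $y\ne0$ attaining the operator norm of $(I-M)^{-1}\Gamma^{1/2}$, and put $x=(I-M)^{-1}\Gamma^{1/2}y$. Normalize so that $\|x\|^2+\|y\|^2=1$. Then $\|x\|^2=1-1/\alpha_1$. Since $Mx+\Gamma^{1/2}y=x$, there is a vector $y'$ with
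$$\gamma V_0(x,y)=(x,y'),\qquad\|y'\|^2=\gamma^2-\|x\|^2. \tag{17}$$

As $\gamma<1$, we have $\|y'\|\le\|y\|$, so $N=y'y^\top/\|y\|^2$ has norm at most one. Set $T=V_0(I\oplus N^\top)$ and $w=V_0(x,y)$. Then $\|T\|\le1$, $\Pi T|_{\mathbb S}=M/\gamma$, $\Pi w=x/\gamma$, and
$$T^\top w=(I\oplus N)(x,y)=(x,y')=\gamma w.$$

Let $V$ be the dilation of $T$ given by Lemma D.1 with $p=2k-1$. It satisfies the first property in (16). For $u\in\mathbb S$ and $0\le j\le2k-1$, we have $\langle w,V^ju\rangle=\langle w,T^ju\rangle=\gamma^j\langle w,u\rangle$. Equivalently,
$$\Pi V^{-j}w=\gamma^{j-1}x\qquad(0\le j\le2k-1).$$
Take $v_\circ=V^{-k}w$. Then $\|\Pi v_\circ\|^2=\gamma^{2k-2}(1-1/\alpha_1)=1-1/\alpha_k$. For $|j|\le k-1$,
$$\Pi V^jb_\circ=\Pi V^{-(k-j)}w-\gamma\,\Pi V^{-(k-j-1)}w=0.\qquad∎$$

**The random instance.** Call the indices $i\le d$ *visible* and the other $D'=D-d$ indices *hidden*. Let $d'=\dim\mathbb H-d$. Each index receives a probability $\pi_i$ and a label $\xi_i\in\mathbb H$.

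- For visible $i$, set $\pi_i=1/(2d)$ and $\xi_i=\sqrt{2d}\,\phi_i$.
- For hidden $i$, set $\pi_i=1/(2D')$. Draw the $\xi_i$ independently and uniformly on the sphere of squared radius $2d'(1-D'^{-1/4})$ in $\mathbb H\ominus\mathbb S$.

Define $J:\mathbb H\to\mathbb R^D$ by $Ju=\sum_i\sqrt{\pi_i}\langle\xi_i,u\rangle\phi_i$. This map is the identity on $\mathbb S$, sends $\mathbb H\ominus\mathbb S$ into $\mathbb S^\perp$, and satisfies $\|J\|^2\le d'$. On $\mathbb H\ominus\mathbb S$, the operator $J^\top J$ is an average of $D'$ bounded i.i.d. matrices with mean $(1-D'^{-1/4})I$. By Chebyshev's inequality, the event
$$\mathcal G=\{(1-2D'^{-1/4})I\preceq J^\top J\preceq I\}$$
has probability tending to one.

Fix $0<\kappa<\delta\sqrt{\alpha_k}$, let $\chi$ be an independent uniform sign, and let $x_h=(I-M)^{-1}h$. Define
$$L=JL_\circ J^\top,\qquad b=\chi\kappa Jb_\circ+(I-L)x_h,\qquad\psi=x_h+\chi\kappa Jv_\circ.$$
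The projected matrix is $M$, and $\Pi b=h$. On $\mathcal G$, we have $\|L\|\le\gamma$ and
$$v^\star=x_h+\chi\kappa J(I-L_\circ J^\top J)^{-1}b_\circ,\qquad\text{so}\qquad\|v^\star-\psi\|=O(D'^{-1/4}). \tag{18}$$
On $\mathcal G$ we also have $\|\Pi_\perp\psi\|^2\le\kappa^2/\alpha_k<\delta^2$. Hence $\mathcal A\le\delta^2$ on $\mathcal G$ for large $D$.

**The observations.** Choose a constant $B$, independent of $D$, that bounds all possible values of $|\langle\xi_i,L_\circ\xi_j\rangle|$ and $\kappa|\langle\xi_i,b_\circ\rangle|$. Given the labels and $\chi$, we draw independent *probes* of two kinds.

- A *matrix probe* draws indices $(i,j)\sim\pi\otimes\pi$ and a value $\zeta\in\{\pm B\}$ with mean $\langle\xi_i,L_\circ\xi_j\rangle$. It returns $\zeta\phi_i\phi_j^\top/\sqrt{\pi_i\pi_j}$, which has mean $L$.
- A *vector probe* draws $i\sim\pi$ and a value $\zeta\in\{\pm B\}$ with mean $\chi\kappa\langle\xi_i,b_\circ\rangle$. It returns $\zeta\phi_i/\sqrt{\pi_i}$, which has mean $\chi\kappa Jb_\circ$.

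Tested against unit vectors, either kind of probe has second moment $B^2$. Let $L_t$ and $L'_t$ each be an average of $\ell$ matrix probes. Let $b_t$ be an average of $\ell$ vector probes, plus $(I-L_t')x_h$. For a large enough constant $\ell$, these observations satisfy A3.

We reveal all $3\ell n$ probes to the estimator. The *design* is the list of their indices, and it is independent of $\chi$ and the labels. Link two probes if they share a hidden index. Let $\mathcal E$ be the event that every connected cluster contains at most $k$ probes.

**Lemma B.2.** *We have $\mathbb P(\mathcal E^c)=O(n^{k+1}/D'^k)$. Given any design in $\mathcal E$, the values of the probes are independent of $\chi$.*

*Proof.* If $\mathcal E$ fails, some $k+1$ probes are linked by a tree. There are $O(n^{k+1})$ ways to choose the probes, the tree, and the index positions realizing its links. Expose the probes in the order of the tree. Each new probe must repeat a specified hidden index, which has probability at most $1/D'$. A union bound gives the first claim.

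Now fix a design in $\mathcal E$, and let $m_p$ be the mean of the value of probe $p$ given the labels and $\chi$. Given $\chi$, the values have joint probability mass function
$$\mathbb E_\xi\prod_p\tfrac12\big(1+\zeta_pm_p/B^2\big).$$
It therefore suffices to show that $\mathbb E_\xi\prod_{p\in A}m_p$ does not depend on $\chi$, for each set $A$ of probes. This is clear if $A$ contains an even number of vector probes. We show that the expectation vanishes otherwise.

Apply Lemma D.2 to each hidden label. The expectation becomes a weighted sum over all ways of pairing the occurrences of each hidden index in $A$, and it is zero if no pairing exists. Each pair contracts its two positions through $\Pi_\perp$. A pairing thus arranges the probes of $A$ into cycles and paths, and its contribution is a product over these pieces. Each end of a path is either a vector probe or a visible index.

Since the number of vector probes is odd, some path joins a vector probe to a visible index $i$. This path lies in one cluster, so it contains $l\le k-1$ matrix probes. As $L_\circ=\gamma V$ and $L_\circ^\top=\gamma V^{-1}$, its factor is proportional to
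$$\big\langle\phi_i,\;V^{\pm1}\Pi_\perp\cdots V^{\pm1}\Pi_\perp b_\circ\big\rangle,\qquad\text{with $l$ factors }V^{\pm1}.$$
Reading from the right, (16) shows that each $\Pi_\perp$ leaves its argument unchanged. The expression therefore equals $\langle\phi_i,V^jb_\circ\rangle$ for some $|j|\le k-1$, which is zero by (16). ∎

**Proof of Theorem 4.4.** Both hypotheses imply $n/D'\to0$. On $\mathcal G$, the instance is admissible in (3) for large $n$.

Take a ball of constant radius that always contains $\psi$, and contains $v^\star$ on $\mathcal G$. Projecting an estimator onto this ball does not increase its loss on $\mathcal G$, so we may assume that it is bounded. By (18) and $\mathbb P(\mathcal G)\to1$, its worst-case risk is at least $\mathbb E\|\hat v-\psi\|^2-o(1)$.

Let $Z=\mathbb E[\chi Jv_\circ\mid\text{probes}]$. The posterior mean minimizes the quadratic risk, and $\mathbb E\|Jv_\circ\|^2\to1$. Hence
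$$\delta^2\,\mathfrak F(n,D)\ge\kappa^2\big(1-\mathbb E\|\Pi Z\|^2-\mathbb E\|\Pi_\perp Z\|^2\big)-o(1). \tag{19}$$

*Bounding the disagreement part.* If no probe uses the hidden index $i$, then $\xi_i$ remains centered given the probes and $\chi$, so $Z_i=0$. At most $6\ell n$ hidden indices are used, and each has $Z_i^2\le d'/D'$. Thus $\mathbb E\|\Pi_\perp Z\|^2\to0$.

*Bounding the consensus part.* We have $\Pi Z=\mathbb E[\chi\mid\text{probes}]\,\Pi v_\circ$. If $n^{k+1}/D^k\to0$, Lemma B.2 gives $\mathbb E\|\Pi Z\|^2\le\mathbb P(\mathcal E^c)\to0$. In all cases, $\|\Pi Z\|^2\le1-1/\alpha_k$.

Inserting these bounds in (19) and letting $\kappa^2\uparrow\alpha_k\delta^2$ proves both claims. ∎

**Proposition B.3 (No transition without contraction).** *Let $\gamma\ge1$, let $I-M$ be invertible, and restrict (3) to instances with $I-L$ invertible. Then $\mathfrak F(n,D)=\alpha_1$ for all $n$ and all $D\ge2d$.*

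*Proof.* Inequality (8) does not use $\gamma<1$, so the estimator $x_h=\bar x_0$ gives the upper bound.

For the lower bound, take $x,y,y'$ as in (17), where now $\|y'\|\ge\|y\|$. For $\epsilon\in(0,1)$, let $N=(1-\epsilon)yy'^\top/\|y'\|^2$, and let $L=\gamma(I\oplus N)V_0$, extended by zero. Then $\|L\|\le\gamma$, the projected matrix is $M$, and $L(x,y)=(x,(1-\epsilon)y)$. A vector fixed by $L$ has its second component in $\mathbb Ry$. It is therefore a multiple of $(x,y)$, and so vanishes. Hence $I-L$ is invertible.

The two solutions $x_h\pm\delta\sqrt{\alpha_1}\,(x,y)$ have $\mathcal A=\delta^2$ and $\Pi b=h$, and their right-hand sides differ by $O(\epsilon)$. Observe $L$ exactly, and $b$ with noise $\mathcal N(0,\sigma_b^2I)$. As $\epsilon\to0$, the total variation distance between the two sample laws tends to zero. The two-point Bayes risk then tends to $\alpha_1\delta^2$. ∎

## C Proofs for TD Learning

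**Proof of Claim 5.1.** Stationarity and Jensen's inequality give $\|P\|\le1$, so A1 holds. The observations are unbiased by construction.

Let $\vartheta=r(s)+\gamma u(s')-u(s)$. Both $s$ and $s'$ have law $\mu$, so
$$\mathbb E\vartheta^2\le(1+2\|u\|)^2\le5(1+\|u\|^2).$$
The noise $\varepsilon_t(u)$ is the centered version of $g=\vartheta\mathbf 1_s/\mu(s)$, so it suffices to bound second moments of $g$. First, $\|g\|^2=\vartheta^2/\mu(s)\le D\vartheta^2/c$. Second, the adjoint $P^*$ in $L^2(\mu)$ is a Markov kernel. Therefore
$$|\langle\varphi_j,L^ig\rangle|=\gamma^i\,|\vartheta|\,\big|\big((P^*)^i\varphi_j\big)(s)\big|\le K|\vartheta|.$$
Squaring and summing over $j\le d$ proves A2. ∎

**Proof of Theorem 5.3.**

*The instance.* Fix $\ell>k$ and let $Q=\lfloor D/2^\ell\rfloor$. Use the states $(\omega,i)$, where $\omega=(\omega_0,\dots,\omega_{\ell-1})\in\{\pm1\}^\ell$ and $i\in\{1,\dots,Q\}$ is a *block*. The fewer than $2^\ell$ remaining states are absorbing, with zero reward and zero feature.

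Draw independent uniform signs $\chi$ and $\tau_{i,j}$ for $0\le j<k$. Set $\tau_{i,j}=1$ for $j\ge k$. The *word* of the state $(\omega,i)$ is $\tilde\omega=(\omega_j\tau_{i,j})_j$, and its reward is $\chi\tilde\omega_0$.

To make a transition, draw a uniform block $i'$ and a uniform sign $\zeta$. Move to the state of block $i'$ whose word is $(\tilde\omega_1,\dots,\tilde\omega_{\ell-1},\zeta)$. The uniform distribution is stationary, and the Bellman equation gives
$$v^\star(\omega,i)=\chi\sum_{j=0}^{\ell-1}\gamma^j\omega_j\tau_{i,j}.$$

Let $\mathbb S$ be spanned by $f(\omega,i)=\sum_{j=k}^{\ell-1}\gamma^j\omega_j$, which does not depend on $(\chi,\tau)$. For large $D$, we have $\|f\|_\infty/\|f\|\le2/(1-\gamma)$. The coordinates $\omega_j$ are orthogonal within each block, so $\Pi v^\star=\chi f$. With $\varrho=2^\ell Q/D\to1$,
$$\|v^\star\|^2=\varrho\,\frac{1-\gamma^{2\ell}}{1-\gamma^2},\qquad\mathcal A=\varrho\,\frac{1-\gamma^{2k}}{1-\gamma^2}. \tag{20}$$

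*What a sample reveals.* A sample from an absorbing state carries no information. Any other sample is equivalent to its design $(\omega,i,i',\zeta)$, which is independent of $(\chi,\tau)$, together with the products
$$\chi\tau_{i,0}\qquad\text{and}\qquad\tau_{i,j+1}\tau_{i',j}\quad(0\le j\le\ell-2). \tag{21}$$

Draw an edge $i\to i'$ for each such sample. Ignoring orientation, the expected number of cycles, including loops and double edges, is at most $\sum_{j\ge1}(2n/Q)^j\to0$. The expected number of trees with $k+1$ edges is $O(n^{k+1}/Q^k)\to0$. With probability tending to one, the graph is thus a forest whose components have at most $k$ edges.

*The sign is hidden.* On this event, there are heights $H(i)\in\{0,\dots,k\}$, determined by the design, with $H(i')=H(i)+1$ along every edge. Flip $\chi$, and flip $\tau_{i,j}$ whenever $H(i)+j\le k-1$. This involution preserves the law of $(\chi,\tau)$.

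It also preserves every product in (21). The source of an edge has $H(i)\le k-1$, so $\chi$ and $\tau_{i,0}$ flip together. Moreover $H(i)+j+1=H(i')+j$, so $\tau_{i,j+1}$ flips exactly when $\tau_{i',j}$ does. Hence $\mathbb E[\chi\mid\text{data}]=0$ on this event.

*Conclusion.* On an unvisited block, the signs $\tau_{i,j}$ with $j<k$ remain uniform given the data and $\chi$. On the forest event, the posterior mean of $v^\star$ therefore vanishes outside the visited blocks. These blocks have total mass at most $2n/Q\to0$, and $|v^\star|\le1/(1-\gamma)$. The Bayes risk is thus $\|v^\star\|^2-o(1)$, which by (20) equals
$$\frac{1-\gamma^{2\ell}}{1-\gamma^{2k}}\,\mathcal A-o(1).$$
We have $\mathcal A\ge\varrho\ge1/2$ for large $D$. Choosing $\ell$ large enough in terms of $\epsilon$ completes the proof. ∎

## D Technical Lemmas

**Lemma D.1 (Halmos, 1950; Egerváry, 1954).** *Let $T$ be a linear map on a Euclidean space $\mathbb F$ with $\|T\|\le1$, and let $p\ge1$. Identify $\mathbb F$ with the first summand of $\mathbb F^{p+1}$. The map*
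$$V(u_0,\dots,u_p)=\big(Tu_0+(I-TT^\top)^{1/2}u_p,\ (I-T^\top T)^{1/2}u_0-T^\top u_p,\ u_1,\dots,u_{p-1}\big)$$
*is orthogonal, and $\langle w,V^ju\rangle=\langle w,T^ju\rangle$ for all $u,w\in\mathbb F$ and $0\le j\le p$.*

*Proof.* The singular value decomposition gives $T^\top(I-TT^\top)^{1/2}=(I-T^\top T)^{1/2}T^\top$. The cross terms in the squared norm of $V(u_0,\dots,u_p)$ therefore cancel, and $V$ preserves norms. Starting from $(u,0,\dots,0)$, the last component is zero after fewer than $p$ applications of $V$. The first component after $j\le p$ applications is thus $T^ju$. ∎

**Lemma D.2 (Wick's formula on a sphere).** *Let $\xi$ be uniform on a centered sphere of $\mathbb H\ominus\mathbb S$. For each $t\ge1$, there is a constant $c_t$ such that, for all $u_1,\dots,u_t\in\mathbb H$,*
$$\mathbb E\prod_{l=1}^t\langle\xi,u_l\rangle=c_t\sum_{\text{pairings of }\{1,\dots,t\}}\ \prod_{\text{pairs }\{l,l'\}}\langle u_l,\Pi_\perp u_{l'}\rangle.$$
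*The sum is empty when $t$ is odd.*

*Proof.* A standard Gaussian vector in $\mathbb H\ominus\mathbb S$ has the law of $R\xi$, where $R>0$ is independent of $\xi$. Apply Wick's formula to this Gaussian vector and divide by $\mathbb ER^t$. ∎
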